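# Adversarial Training at Large Batch Size: Analysis Through a Curvature Wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial training algorithm studied by Gu, Guo and Li, one perturbation, started at zero, serves a whole mini-batch. The regularizer they credit for robustness has weight proportional to $K/B$, where $K$ is the number of attack steps and $B$ the batch size. We show that the critical number of steps is nevertheless of order $\log B$, and we find the continuous-time limit at that scale. For smooth losses with centered input gradient, the attack has no effect until the top eigenvalue of the mean input Hessian reaches an explicit level, which we call the wall. Under a stability condition, training then stays on the wall. It moves along the wall by an oblique reflection law, which we identify. For losses quadratic in the input, the limit is the gradient flow of a hinge penalty on that eigenvalue. For logistic regression with a trained intercept, the same threshold appears without any centering assumption.

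## 1 Introduction

Adversarial training [15] alternates between gradient ascent on the inputs and gradient descent on the parameters. Gu, Guo and Li [12] approximate this procedure by a stochastic differential equation, keeping the number $K$ of ascent steps fixed while the learning rates tend to zero.

Their algorithm has a particular feature. The adversary starts at zero and computes a single perturbation for all $B$ samples of the batch. To first order in the inner learning rate $\eta_I$, their drift shows that it adds to the clean risk the penalty

$$\frac{K\eta_I}{2}\Big(\|I(\theta)\|^2+\frac{H(\theta)-\|I(\theta)\|^2}{B}\Big),\qquad I=\mathbb E\,\nabla_xL,\quad H=\mathbb E\|\nabla_xL\|^2. \tag{1.1}$$

They attribute robustness to the term $H$, and they propose $K\eta_I$ as the effective power of the attack.

The mean gradient $I$ is often zero. It vanishes identically under common symmetries. It also vanishes at every critical point of the clean risk when a trainable bias can absorb a shift of the input. In these cases (1.1), extrapolated to large $K$, suggests that nothing happens until $K\eta_I$ is comparable to $B$. How long must the attack really run at a large batch size? And what does training do once the attack is long enough?

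**Our work.** Let $a(\theta)$ be the top eigenvalue of $\mathbb E\nabla_x^2L$, and let $\lambda$ be the weight of the quadratic penalty on the perturbation. The answers are governed by

$$\kappa_B=\lambda+\frac{B^{1/(2K)}-1}{\eta_I},\qquad\text{which is close to }\ \lambda+\frac{\log B}{2K\eta_I}\ \text{ for small }\eta_I. \tag{1.2}$$

We let $B\to\infty$ with $\kappa_B\to\kappa$, and call $\{a=\kappa\}$ the *wall*. Its position does not depend on the size or shape of the perturbation set. When $I\equiv0$ we prove the following.

- Below the wall, the limit is the clean gradient flow. Above it, the attack raises the loss by an amount of order one (Theorem 1).
- At a stable wall, training holds $a(\theta)$ within $O(1/\log B)$ of $\kappa_B$. The perturbation stays random and of order one, and its law determines the motion along the wall (Theorem 2).
- For losses quadratic in the input and a Euclidean ball of radius $\epsilon$, the effective penalty is $\frac{\epsilon^2}{2}(a-\kappa)_+$, for any multiplicity of the top eigenvalue (Theorem 3).

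The penalty (1.1) tends to zero throughout this regime. Theorem 4 removes the hypothesis $I\equiv0$ for logistic regression, near its optimum. For a well-specified model with $\eta_I\to0$, the threshold there is $2K\eta_IH(\theta^*)=\log B$.

**Related works.** Sharing a perturbation among samples was proposed as a defense against universal perturbations in [17, 19]. The role of mean curvature in such perturbations is identified in [16]. Roth, Kilcher and Hofmann [18] view a per-sample attack as a power iteration and obtain operator norm regularization in a locally linear region. We use the same picture for the first phase of the attack. Here the iteration starts from sampling noise, and its finite length produces a threshold. Recent analyses of adversarial training dynamics treat high dimension [20] and large outer steps [10]. We know of no earlier limit theorem for training with a shared attack whose length grows with the batch size.

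Flows constrained by a top eigenvalue also arise at the edge of stability [9, 8, 6, 21]. There the constraint concerns the Hessian in the parameters. It is enforced by oscillations of the outer iteration, and the reflection is normal. The wall studied here persists for arbitrarily small outer steps, and its reflection can be oblique.

Two ingredients are classical. The first is the logarithmic time needed to leave an unstable equilibrium [14, 2], together with the description of the escape by a random initial condition in a rescaled flow [1]. The second is the passage from stochastic recursions to differential inclusions [4]. It is also known [13] that a thin transition layer can produce sliding motions other than Filippov's [11]. Our contribution concerns the feedback between the escape of the attack and the training of the model.

**Organization.** Section 2 gives the setting. Section 3 derives the limit in three steps. Section 4 compares it with gradient flows through examples. Section 5 contains the proofs.

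**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\Pi$ for Euclidean projection onto the perturbation set. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability as $B\to\infty$. Constants $c,C>0$ do not depend on $B$ and may change from line to line.

## 2 Problem Setting

A sample consists of an input $x\in\mathbb R^d$ and a label $y$, which is not perturbed. Let $\Delta\subset\mathbb R^d$ be compact and convex with $0$ in its interior, and let $\lambda\ge0$. Define

$$J(\theta,\delta)=\mathbb E\,L(\theta,x+\delta,y)-\tfrac\lambda2\|\delta\|^2,\qquad g(\theta)=J(\theta,0).$$

Let $\widehat J$ be the same expression with the expectation replaced by an average over a batch. The following algorithm combines the projection of [12, Algorithm 1] with the penalty of [12, Algorithm 2].

> **Algorithm 1.** For $n=0,1,\dots$:
> 1. Draw a fresh batch of $B$ independent samples, and set $\delta_0=0$.
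> 2. For $0\le k<K$, set $\delta_{k+1}=\Pi\big(\delta_k+\eta_I\nabla_\delta\widehat J(\theta_n,\delta_k)\big)$.
> 3. Set $\theta_{n+1}=\theta_n-\eta\nabla_\theta\widehat J(\theta_n,\delta_K)$.

The dimensions, the data law and $\theta_0$ are fixed. We take a sequence of hyper-parameters with

$$B\to\infty,\qquad \eta\to0,\qquad \kappa_B\to\kappa\in(\lambda,\infty).$$

Either $\eta_I=h>0$ is fixed, or $\eta_I\to0$, in which case we put $h=0$. In both cases $\tau:=K\eta_I$ is of order $\log B$.

Fix a bounded open set $\mathcal O\ni\theta_0$ and stop the iterates when they leave it. Let $\Theta^B$ be the piecewise linear path with $\Theta^B_{n\eta}=\theta_n$. A *limit path* is a subsequential limit in law of $\Theta^B$, for locally uniform convergence. Statements about limit paths hold almost surely, up to their exit from $\mathcal O$.

## 3 Continuous-time Approximation

**Notation.** Put $A(\theta)=\mathbb E\nabla_x^2L(\theta,x,y)$ and $\Sigma_x(\theta)=\mathrm{Cov}(\nabla_xL(\theta,x,y))$. Let $a(\theta)$ be the top eigenvalue of $A(\theta)$, with eigenspace $\mathcal E(\theta)$ and orthogonal projector $P(\theta)$. Define

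$$\rho_B(\theta)=1+\eta_I(a(\theta)-\lambda),\qquad r_B(\theta)=\rho_B(\theta)^K/\sqrt B.$$

Thus $r_B$ is the size of the sampling noise after $K$ steps of linear amplification. It equals $1$ when $a=\kappa_B$.

**Assumption 1.**
1. $L$ is $C^4$ in $(\theta,x)$. For $\theta$ in any compact set and $\delta\in\Delta$, its derivatives of orders $0$ to $4$ at $(\theta,x+\delta,y)$ are bounded by a square-integrable function of $(x,y)$.
2. $h\|\nabla_\delta^2J\|<1$ on $\overline{\mathcal O}\times\Delta$.

**Assumption 2.**
1. $I(\theta)=0$ for all $\theta$.
2. If $\theta\in\overline{\mathcal O}$ and $a(\theta)>\lambda$, then $\Sigma_x(\theta)$ is positive definite on $\mathcal E(\theta)$.

Assumption 2.1 isolates the variance term in (1.1). It holds if the loss and the data law are invariant under $(x,y)\mapsto(-x,-y)$, as for odd networks on symmetric data.

It also holds for convolutional networks that are invariant under cyclic shifts and subtract the mean of each input channel, when the data are augmented by uniform cyclic shifts. Shift invariance makes $I$ constant on each channel, and mean subtraction makes that constant zero. In this case $A$ commutes with shifts, so the wall bounds the curvature in every Fourier mode. The sensitivity of convolutional networks to these modes is studied in [22].

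### 3.1 First Step: The Inner Loop

Let $\Phi^s_\theta:\Delta\to\Delta$ be the attack on the population objective $J(\theta,\cdot)$, run for time $s$. For $h>0$ it consists of $s/h$ projected ascent steps, and times $s$ always lie in $h\mathbb N$. For $h=0$ it is the projected gradient ascent flow. Its growth rate at the origin is

$$\varrho=h^{-1}\log\big(1+h(a(\theta)-\lambda)\big),\qquad\text{with }\varrho=a(\theta)-\lambda\text{ if }h=0.$$

**Lemma 1 (Escape map).** *Assume Assumption 1. Let $\theta\in\overline{\mathcal O}$ satisfy $I(\theta)=0$ and $a(\theta)>\lambda$. Then*

$$\Gamma_\theta(v)=\lim_{s\to\infty}\Phi_\theta^s(e^{-\varrho s}v),\qquad v\in\mathcal E(\theta),$$

*exists locally uniformly in $v$, and*

$$\Gamma_\theta(v)=v+O(\|v\|^2),\qquad \Phi^s_\theta(\Gamma_\theta(v))=\Gamma_\theta(e^{\varrho s}v). \tag{3.1}$$

*Locally among such $\theta$, the map $(\theta,v)\mapsto\Gamma_\theta(v)$ is $C(1+R)^C$-Lipschitz on $\{\|v\|\le R\}$. Moreover,*

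$$J_\infty(\theta):=\inf_{v\in\mathcal E(\theta)\setminus\{0\}}\ \lim_{s\to\infty}J\big(\theta,\Gamma_\theta(e^{\varrho s}v)\big)>g(\theta).$$

Put $D_+(\theta)=\{\delta\in\Delta:J(\theta,\delta)\ge J_\infty(\theta)\}$. Let $Z_\theta$ be a centered Gaussian vector with covariance $(a-\lambda)^{-2}P\Sigma_xP$, evaluated at $\theta$.

**Lemma 2 (Cutoff).** *Assume Assumptions 1 and 2. Run the inner loop at deterministic points $\theta_B\to\theta\in\overline{\mathcal O}$.*

1. *If $r_B(\theta_B)\to0$, then $\delta_K\to0$ in probability. This case applies whenever $a(\theta)<\kappa$.*
2. *If $r_B(\theta_B)\to r\in(0,\infty)$, every limit law of $\delta_K$ is that of $\Gamma_\theta(V)$ for a centered Gaussian $V\in\mathcal E(\theta)$. If $\dim\mathcal E$ is constant near $\theta$, the limit is the law of $\Gamma_\theta(rZ_\theta)$.*
3. *If $r_B(\theta_B)\to\infty$, every limit law of $\delta_K$ is carried by $D_+(\theta)$. This case applies whenever $a(\theta)>\kappa$.*

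### 3.2 Second Step: The Outer Loop

Define

$$D(\theta)=\begin{cases}\{0\},&a(\theta)<\kappa,\\ \Gamma_\theta(\mathcal E(\theta))\cup D_+(\theta),&a(\theta)=\kappa,\\ D_+(\theta),&a(\theta)>\kappa.\end{cases}$$

**Theorem 1 (The wall).** *Assume Assumptions 1 and 2. The paths $\Theta^B$ are tight. Every limit path is Lipschitz and satisfies, for almost every $t$,*

$$-\dot\Theta_t\in\overline{\mathrm{conv}}\,\{\nabla_\theta J(\Theta_t,\delta):\delta\in D(\Theta_t)\}. \tag{3.2}$$

No relation between $\eta$ and $B$ is required. Below the wall, (3.2) is the gradient flow of $g$. Suppose that every escaping orbit climbs to the maximum value $U(\theta)=\max_{\delta\in\Delta}J(\theta,\delta)$. Then, by Danskin's theorem [7], (3.2) above the wall is the subgradient flow of $U$, the risk under universal perturbations. Training therefore switches between two objectives according to the curvature of the current model.

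### 3.3 Third Step: Motion Along the Wall

On the wall, (3.2) leaves the velocity undetermined. By Lemma 2, the relevant mean gradient at amplification $r$ is

$$F(\theta,r)=\mathbb E\,\nabla_\theta J\big(\theta,\Gamma_\theta(rZ_\theta)\big).$$

The derivative acts only on the first argument of $J$. In particular, $F(\theta,0)=\nabla g(\theta)$.

**Lemma 3.** *Assume Assumptions 1 and 2. On a region where $a>\lambda$ and $\dim\mathcal E$ is constant, $a$ is $C^2$, $F$ is locally Lipschitz, and $\partial_rF$ is continuous for $r>0$. As $r\downarrow0$, locally uniformly in $\theta$,*

$$\partial_rF(\theta,r)=r\,\mathbb E\|Z_\theta\|^2\,\nabla a(\theta)+O(r^2).$$

Write $\nu(\theta,r)=-\nabla a(\theta)\cdot F(\theta,r)$ for the rate of change of the curvature. We call $\nu(\theta,0)$ the *pressure*. It is positive when the clean gradient flow pushes into the wall.

**Assumption 3 (Stable wall).** The dimension of $\mathcal E$ is constant near each wall point in $\overline{\mathcal O}$. There is $R>0$ such that, at all these points, $\nu(\theta,R)<0$ and $\partial_r\nu(\theta,r)<0$ for $0<r\le R$.

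By Lemma 3, the two inequalities hold wherever $\nabla a\ne0$ and the pressure is small enough. For example, let $\theta^*$ be a critical point of $g$ with $a(\theta^*)>\lambda$, locally constant multiplicity, and $\nabla a(\theta^*)\neq0$. Then Assumption 3 holds for every $\kappa$ if $\mathcal O$ is a small ball around $\theta^*$.

At a wall point with positive pressure, let $r_*(\theta)$ be the unique zero of $\nu(\theta,\cdot)$ in $(0,R)$. At other wall points, put $r_*(\theta)=0$.

**Theorem 2 (Reflection).** *Assume Assumptions 1–3, $a(\theta_0)<\kappa$ and $\eta(\log B)^2\to0$. Every limit path stays in $\{a\le\kappa\}$ and satisfies, for almost every $t$,*

$$\dot\Theta_t=\begin{cases}-\nabla g(\Theta_t),&a(\Theta_t)<\kappa,\\ -F(\Theta_t,r_*(\Theta_t)),&a(\Theta_t)=\kappa.\end{cases} \tag{3.3}$$

*Suppose a solution from $\theta_0$ stays in $\mathcal O\cap\{a\le\kappa\}$ on $[0,T]$ and meets no wall point of zero pressure. Then it is the only solution, and $\Theta^B$ converges to it uniformly on $[0,T]$ in probability. For every $t\le T$ strictly after its first visit to the wall,*

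$$r_B(\theta_{\lfloor t/\eta\rfloor})\to r_*(\Theta_t)\in(0,\infty)\quad\text{in probability.} \tag{3.4}$$

For a fixed model, case 2 of Lemma 2 requires tuning $\tau$ to within $O(1)$ out of a total of order $\log B$. By (3.4), training performs this tuning itself. The model is held at the point where the attack is only partly complete. By case 3, adding any diverging amount to the attack time, even $o(\log B)$, raises the objective to at least $J_\infty$ in the limit.

## 4 Comparison with Gradient Flows

### 4.1 Losses Quadratic in the Input

**Theorem 3.** *Assume Assumptions 1 and 2. Let $J(\theta,\cdot)$ be quadratic, and let $\Delta$ be the Euclidean ball of radius $\epsilon$. Then $\Theta^B$ converges in probability, locally uniformly before exit from $\mathcal O$, to the unique solution of*

$$\dot\Theta\in-\partial G_\kappa(\Theta),\qquad G_\kappa=g+\tfrac{\epsilon^2}{2}(a-\kappa)_+.$$

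*Proof.* On $\mathcal E(\theta)$ the attack moves radially, so $\Gamma_\theta(v)=\Pi(v)$. Hence $D_+(\theta)$ is the sphere of radius $\epsilon$ in $\mathcal E(\theta)$. In all three cases, $D(\theta)$ is exactly the set of maximizers in

$$G_\kappa(\theta)=\max_{\delta\in\Delta}\big[g(\theta)+\tfrac12\delta^T(A(\theta)-\kappa)\delta\big].$$

By Danskin's theorem, (3.2) is the stated inclusion. As a maximum of functions with locally uniformly bounded Hessians, $G_\kappa$ is locally semiconvex. Two solutions therefore satisfy $\frac d{dt}\|\Theta-\Theta'\|^2\le C\|\Theta-\Theta'\|^2$, which gives uniqueness and hence convergence. ∎

For these losses, stopping the attack after $K$ steps amounts to solving the population inner problem exactly, with $\lambda$ raised to $\kappa$.

As an example, take $L=\frac12\|Wx-y\|^2$ with $x\sim\mathcal N(0,\mathrm{Id})$ and $y=W_*x+\zeta$, where $\zeta$ is independent standard Gaussian noise. Then $A=W^TW$ and, up to a constant,

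$$G_\kappa(W)=\tfrac12\|W-W_*\|_F^2+\tfrac{\epsilon^2}2(\|W\|^2-\kappa)_+.$$

Minimizing first over $\{\|W\|\le c\}$ and then over $c$ shows that the minimizer clips the singular values $s_i$ of $W_*$ at $\max(\sqrt\kappa,c_\epsilon)$. Here $c_\epsilon$ solves $\sum_i(s_i-c_\epsilon)_+=\epsilon^2c_\epsilon$. Smaller singular values are not shrunk at all.

### 4.2 An Oblique Reflection

Let $d=1$, $\lambda=h=0$ and $\Delta=[-\epsilon,\epsilon]$, and let $x=\pm1$ with equal probability. For $\theta=(\alpha,\beta)$ in a compact subset of $\{\alpha>2\beta>0\}$, take

$$L=g(\theta)+\tfrac\alpha2(x^2-1)+\tfrac\beta4(x^4-6x^2+5).$$

Then $J=g+\frac\alpha2\delta^2+\frac\beta4\delta^4$ and $\Sigma_x=(\alpha-2\beta)^2$. The wall is $\{\alpha=\kappa\}$. The escape map is $\Gamma_\theta(v)=v(1-\beta v^2/\alpha)^{-1/2}$ until it reaches $\pm\epsilon$, where it stays.

With $m_p=\mathbb E\,\Gamma_\theta(rZ_\theta)^p$ we have $F=\nabla g+(m_2/2,\,m_4/4)$. Assumption 3 holds if $0<-\partial_\alpha g<\epsilon^2/2$ on the wall. The motion there is

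$$\dot\beta=-\partial_\beta g-\tfrac14m_4,\qquad\text{where } m_2=-2\partial_\alpha g\ \text{ and }\ 0<m_4<\epsilon^2m_2.$$

Gradient flow of $g$ constrained to $\{\alpha\le\kappa\}$ would give $m_4=0$. Filippov's rule, which mixes the fields on the two sides of the wall, would give $m_4=\epsilon^2m_2$. The true limit differs from both.

### 4.3 Logistic Regression Without Symmetry

Consider the model of [12, Section 7.1], with the intercept now trained:

$$L=\log\big(1+e^{-y(w^Tx+b)}\big),\qquad\theta=(w,b),\quad y\in\{\pm1\}.$$

Put $j=\partial_bg$. Then $I=jw$ and $a=\|w\|^2\partial_b^2g$. Assumption 2.1 fails, but the attack drives the parameters to the surface $\{j=0\}$.

**Theorem 4.** *Let $\mathbb E\|x\|^8<\infty$ and $\mathrm{Cov}(x)\succ0$. Suppose $g$ has a minimizer $\theta^*=(w^*,b^*)$ with $w^*\neq0$ and $h\|w^*\|^2<4$. Let $\lambda=0$, let $\eta\sqrt B$ be bounded, and let $\Delta$ be a Euclidean ball of sufficiently small fixed radius $\epsilon$. For a small enough ball $\mathcal O$ around $\theta^*$:*

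1. *If $a(\theta^*)<\kappa$, every limit path starting close enough to $\theta^*$ stays in $\mathcal O$ and converges to $\theta^*$.*
2. *If $a(\theta^*)>\kappa$, and $\nabla a(\theta^*)$ and $\nabla j(\theta^*)$ are linearly independent, every limit path leaves $\mathcal O$ in bounded time. This includes paths started at $\theta^*$.*

If the model is well specified, the information identity $\mathbb E\,\partial_b^2L=\mathbb E(\partial_bL)^2$ gives $a(\theta^*)=H(\theta^*)$. The robustness criterion of [12] then decides whether the clean optimum survives, through the comparison of $H(\theta^*)$ with $\kappa$.

**Remark.** We do not treat general networks with $I\not\equiv0$. We also do not prove uniqueness in (3.3) past a wall point of zero pressure. The zero start and the unnormalized ascent steps of [12] are essential, since they make the initial displacement as small as the sampling noise.

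## 5 Proofs of Key Results

We first record some standard facts about the attack. By the uniform law of large numbers, $\widehat J$ and its derivatives up to order three converge to those of $J$ in mean, uniformly on compact sets. By Assumption 1.2, with probability tending to one, no inner step decreases $\widehat J$.

For $h=0$, the projected Euler scheme converges to $\Phi^s_\theta$. Indeed, its interpolations are equi-Lipschitz, and every limit solves $\dot\delta\in\nabla_\delta J-N_\Delta(\delta)$, where $N_\Delta$ is the normal cone. This inclusion has a unique solution because $N_\Delta$ is monotone [5].

Since $\Pi$ is nonexpansive, Gronwall's inequality gives two further facts, for $h=0$ and for $h>0$. First, $\Phi^s_\theta(\delta)$ is $Ce^{Cs}$-Lipschitz in $(\theta,\delta)$. Second, for the inner loop run at $\theta_B\to\theta$ and any fixed $s$,

$$\delta_{k+\lfloor s/\eta_I\rfloor}=\Phi_\theta^s(\delta_k)+o_P(1)\quad\text{uniformly in }k. \tag{5.1}$$

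**Lemma 4 (Linear phase).** *Let $\alpha\ge\alpha_0>0$ and $\rho=1+\eta_I\alpha$. Let $M=\mathrm{Id}+\eta_IS$ be symmetric with $\|M\|\le\rho$. Suppose $f\in C^1(\Delta,\mathbb R^d)$ satisfies*

$$\|f(0)\|\le\sigma,\qquad\|Df(\delta)-S\|\le\sigma+C_0\|\delta\|.$$

*Let $\delta_{k+1}=\Pi(\delta_k+\eta_If(\delta_k))$ with $\|\delta_0\|\le\sigma$. There are $c,C$, depending only on $\alpha_0,C_0,\Delta$, such that the following holds whenever $\sigma\rho^k\le c$. The projection is inactive up to step $k$,*

$$\|\delta_k\|\le C\sigma\rho^k,\qquad\Big\|\delta_k-M^k\delta_0-\eta_I\sum_{i<k}M^if(0)\Big\|\le C(\sigma\rho^k)^2,$$

*and $\delta_0\mapsto\delta_k$ is $C\rho^k$-Lipschitz on $\{\|\delta_0\|\le\sigma\}$.*

*Proof.* We use $\eta_I\sum_{i<k}\rho^i\le\rho^k/\alpha_0$. The linear part has norm at most $C_1\sigma\rho^k$, where $C_1=1+1/\alpha_0$.

Suppose that for $i<k$ the projection is inactive and $\|\delta_i\|\le2C_1\sigma\rho^i$. Then $\|f(\delta_i)-f(0)-S\delta_i\|\le C\sigma^2\rho^{2i}$. Before projection, the error at step $k$ is therefore at most

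$$C\eta_I\sum_{i<k}\rho^{k-1-i}\sigma^2\rho^{2i}\le C(\sigma\rho^k)^2.$$

For small $c$ this is at most $C_1\sigma\rho^k$, and the new point is interior to $\Delta$. This closes the induction. Finally, the Jacobian of $\delta_0\mapsto\delta_k$ has norm at most $\prod_{i<k}(\rho+C\eta_I\sigma\rho^i)\le C\rho^k$. ∎

The constants do not depend on $\eta_I$, so the estimates also hold for the flow.

**Proof of Lemma 1.** For each $R$ there is $C_R$, independent of $s$, such that

$$\Phi^s_\theta\text{ is }C_Re^{\varrho s}\text{-Lipschitz on }\{\delta\in\Delta:\|\delta\|\le Re^{-\varrho s}\}. \tag{5.2}$$

To see this, choose $s_0$ with $Re^{-\varrho s_0}<c$. Apply Lemma 4 up to time $(s-s_0)_+$ and the global Lipschitz bound afterwards.

Let $v$ lie in a bounded subset of $\mathcal E(\theta)$. When $e^{-\varrho s}\|v\|<c$, Lemma 4 gives, for all $s'$,

$$\Phi_\theta^{s'}(e^{-\varrho(s+s')}v)=e^{-\varrho s}v+O(e^{-2\varrho s}\|v\|^2).$$

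By (5.2), the approximations of $\Gamma_\theta(v)$ at times $s$ and $s+s'$ differ by $O(e^{-\varrho s})$. So the limit exists. Taking $s=0$ gives the first part of (3.1), and the semigroup property gives the second.

We turn to the Lipschitz bound. Put $S=A(\theta)-\lambda$ and $Q_\theta(\delta)=\nabla_\delta J(\theta,\delta)-S\delta$. For small $v$, apply variation of constants to $\Gamma_\theta(v)=\Phi_\theta^s(\Gamma_\theta(e^{-\varrho s}v))$ and let $s\to\infty$. This shows that $\gamma=\Gamma_\theta$ solves

$$\gamma(v)=v+\int_0^\infty e^{uS}Q_\theta\big(\gamma(e^{-\varrho u}v)\big)\,du. \tag{5.3}$$

For $h>0$, replace the integral by $h\sum_{i\ge1}(\mathrm{Id}+hS)^{i-1}Q_\theta(\gamma(e^{-\varrho ih}v))$.

Consider the 2-Lipschitz maps $\gamma$ on a small ball of $\mathbb R^d$ with $\gamma(0)=0$, under the norm $\sup_v\|\gamma(v)\|/\|v\|$. Since $\|e^{uS}\|\le e^{\varrho u}$ and $\|DQ_\theta(\delta)\|\le C\|\delta\|$, the right side of (5.3) is a contraction of this set. The contraction estimate holds on each ray separately and uses only $\|\gamma(v)\|\le2\|v\|$. Hence the fixed point agrees with $\Gamma_\theta$ on $\mathcal E(\theta)$.

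Take a neighborhood on which $\varrho\in[\varrho_-,\varrho_+]$ with $\varrho_+<2\varrho_-$. Both $S$ and $\varrho$ are Lipschitz in $\theta$. At points where $I$ vanishes, $\|Q_\theta(\delta)-Q_{\theta'}(\delta)\|\le C\|\delta\|^2\|\theta-\theta'\|$. Replacing $\theta$ by $\theta'$ thus changes the integrand by at most

$$C(1+u)e^{(\varrho_+-2\varrho_-)u}\|v\|^2\|\theta-\theta'\|.$$

This is integrable, so the fixed point is Lipschitz in $\theta$. For $\|v\|\le R$, use (3.1) with $s=O(\log(2+R))$ and the global Lipschitz bound on $\Phi^s_\theta$.

Finally, $J$ is nondecreasing along each orbit. Since $e^{\varrho h}<2$, each orbit, extended backwards, contains a point $\Gamma_\theta(v)$ with $c\le\|v\|\le2c$. At that point $J=g+\frac12(a-\lambda)\|v\|^2+O(\|v\|^3)$. Taking $c$ small gives $J_\infty>g$. ∎

The next lemma joins the linear phase to the escape map. Write $\xi_B=\nabla_\delta\widehat J(\theta_B,0)$, $S_B=A(\theta_B)-\lambda$ and $\rho=\rho_B(\theta_B)$. Set

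$$V_k=\eta_I\sum_{i<k}(\mathrm{Id}+\eta_IS_B)^i\xi_B.$$

**Lemma 5.** *Assume Assumption 1, and let $\theta_B\to\theta\in\overline{\mathcal O}$ with $I(\theta)=0$ and $a(\theta)>\lambda$. Let $k=k_B$ satisfy $k\eta_I\to\infty$, with $\rho^k(B^{-1/2}+\|I(\theta_B)\|)$ bounded. Then, with $P=P(\theta)$,*

$$V_k=PV_k+o_P(1),\qquad\delta_k=\Gamma_\theta(PV_k)+o_P(1).$$

*Proof.* Put $\sigma_B=\|\xi_B\|+\|\nabla_\delta^2\widehat J(\theta_B,0)-S_B\|$. By Chebyshev's inequality, $\sigma_B\rho^k=O_P(1)$. Fix $s$ and let $n=\lfloor s/\eta_I\rfloor$.

Diagonalize $S_B$. Eigenvalues whose limits are below $a(\theta)-\lambda$ have coefficients $o(\rho^k)$ in $V_k$ and $V_{k-n}$. Every other eigenvalue $\mu$ has coefficient $((1+\eta_I\mu)^k-1)/\mu$ in $V_k$. Passing from $k$ to $k-n$ multiplies that coefficient by $e^{-\varrho s}+o(1)$. The spectral projector of this second group converges to $P$. This proves the first claim, and also

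$$V_{k-n}=e^{-\varrho s}PV_k+o_P(1).$$

Work on the event $\{\sigma_B\rho^k\le R\}$, with $s$ large in terms of $R$. The third derivatives of $\widehat J$ are bounded by a constant with probability tending to one. Lemma 4 then gives

$$\delta_{k-n}=e^{-\varrho s}PV_k+O(R^2e^{-2\varrho s})+o_P(1).$$

By (5.1) and (5.2),

$$\|\delta_k-\Phi^s_\theta(e^{-\varrho s}PV_k)\|\le C_Re^{-\varrho s}+o_P(1).$$

Let $B\to\infty$, then $s\to\infty$, then $R\to\infty$. ∎

**Proof of Lemma 2.** We have

$$r_B(\theta_B)=\Big(\frac{1+\eta_I(a(\theta_B)-\lambda)}{1+\eta_I(\kappa_B-\lambda)}\Big)^K.$$

Since $\tau\to\infty$, this tends to $0$ if $a(\theta)<\kappa$ and to $\infty$ if $a(\theta)>\kappa$. Assumption 2.1 gives $\sigma_B=O_P(B^{-1/2})$. Lindeberg's theorem gives $\sqrt B\xi_B\Rightarrow\mathcal N(0,\Sigma_x(\theta))$.

For part 1, apply Lemma 4 with $\alpha=\max\{a(\theta_B)-\lambda,(\kappa-\lambda)/2\}$. Then $\sigma_B(1+\eta_I\alpha)^K\to0$ in probability, and so does $\delta_K$.

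For part 2, apply Lemma 5 with $k=K$. The vector $V_K$ is a bounded deterministic matrix times $\sqrt B\xi_B$, so its limit laws are centered Gaussian. Under constant multiplicity, that matrix converges to $r(a(\theta)-\lambda)^{-1}P$.

For part 3, let $k$ be the first index with $\rho^k\ge\sqrt B$. Then $(K-k)\eta_I\to\infty$. Pass to a subsequence on which $(\delta_K,V_k)\Rightarrow(\delta,V)$ and a top unit eigenvector of $A(\theta_B)$ converges. By Assumption 2.2, the component of $V$ along the limiting vector is a nondegenerate Gaussian. Thus $V\ne0$ almost surely. Lemma 5, (5.1) and the monotonicity of $\widehat J$ along the attack give

$$J(\theta,\delta)\ge J\big(\theta,\Gamma_\theta(e^{\varrho s}V)\big)\quad\text{almost surely, for each }s.$$

Letting $s\to\infty$ gives $\delta\in D_+(\theta)$. ∎

**Proof of Theorem 1.** Let $F_B(\theta)=\mathbb E\nabla_\theta\widehat J(\theta,\delta_K)$, with the inner loop run at $\theta$. On $\overline{\mathcal O}$ this function is uniformly bounded, and it differs from $\mathbb E\nabla_\theta J(\theta,\delta_K)$ by a uniform $o(1)$. Before exit,

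$$\theta_{n+1}=\theta_n-\eta F_B(\theta_n)+\eta\zeta_n, \tag{5.4}$$

where the $\zeta_n$ are martingale differences with bounded conditional second moments. On a bounded time interval, Doob's inequality shows that the partial sums of $\eta\zeta_n$ are uniformly $O_P(\sqrt\eta)$. Also,

$$\sum_n\|\theta_{n+1}-\theta_n\|^2=O_P(\eta). \tag{5.5}$$

Hence the paths are tight and their limits are Lipschitz. So far only Assumption 1 has been used.

By Skorokhod's representation theorem [3], we may assume almost sure locally uniform convergence along a subsequence. The error terms here and below are functions of the path. After passing to a further subsequence, those that are $o_P(1)$ tend to zero almost surely.

Fix a rational vector $p$. By (5.4), Fatou's lemma and Lebesgue differentiation, for almost every $t$ before exit,

$$-p\cdot\dot\Theta_t\le\limsup_B\,p\cdot F_B(\theta_{\lfloor t/\eta\rfloor})\le\sup_{\delta\in D(\Theta_t)}p\cdot\nabla_\theta J(\Theta_t,\delta).$$

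The second inequality is Lemma 2, applied along subsequences on which $r_B$ converges in $[0,\infty]$. These inequalities for all rational $p$ imply (3.2). ∎

**Proof of Lemma 3.** Under constant multiplicity $m$, both $P$ and $a$ are $C^2$. The matrix $P\Sigma_xP+\mathrm{Id}-P$ is positive definite and locally Lipschitz, so $(P\Sigma_xP)^{1/2}$ is locally Lipschitz. Write $Z_\theta=(a-\lambda)^{-1}(P\Sigma_xP)^{1/2}N$ with $N$ standard Gaussian. The polynomial bound of Lemma 1 then shows that $F$ is locally Lipschitz.

Differentiating the Gaussian density on $\mathcal E(\theta)$ gives

$$\partial_rF=r^{-1}\,\mathbb E\big[\nabla_\theta J(\theta,\Gamma_\theta(rZ_\theta))\,(\|PN\|^2-m)\big], \tag{5.6}$$

which is continuous for $r>0$. Differentiating $AP=aP$ gives $P(\partial_iA)P=(\partial_ia)P$. Together with $I\equiv0$ and (3.1), this yields

$$\nabla_\theta J(\theta,\Gamma_\theta(v))=\nabla g+\tfrac12\|v\|^2\nabla a+O(\|v\|^3),\qquad v\in\mathcal E(\theta).$$

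The estimate holds for all such $v$ because the left side is bounded. Insert it in (5.6) and use $\mathbb E[\|Z_\theta\|^2(\|PN\|^2-m)]=2\mathbb E\|Z_\theta\|^2$. ∎

**Proof of Theorem 2.** Choose $R'>R$ and a thin layer $\mathcal W=\{\theta\in\overline{\mathcal O}:|a-\kappa|\le c\}$ such that Lemma 3 applies near $\mathcal W$ and $\nu<0$ on $\mathcal W\times[R,R']$. By compactness and parts 1 and 2 of Lemma 2,

$$\sup\{\|F_B(\theta)-F(\theta,r_B(\theta))\|:\theta\in\mathcal W,\ r_B(\theta)\le R'\}\to0. \tag{5.7}$$

Put $r_n=r_B(\theta_n)$. Near $\mathcal W$, the function $\log r_B$ has gradient $\tau\nabla a/\rho_B$ and Hessian $O(\tau)$, and $1\le\rho_B\le2$. Suppose $\theta_i\in\mathcal W$ and $r_i\le R'$ for $m\le i<n$. Taylor's formula and (5.4) give

$$\log\frac{r_n}{r_m}=\eta\tau\sum_{i=m}^{n-1}\frac{\nu(\theta_i,r_i)+o(1)}{\rho_B(\theta_i)}+o_P(1). \tag{5.8}$$

The errors are uniform over such $m,n$ in a bounded time interval. Indeed, the martingale term is $O_P(\tau\sqrt\eta)$ by Doob's inequality, and the second-order term is $O_P(\tau\eta)$ by (5.5). Both vanish by hypothesis. We now argue pathwise, as in the proof of Theorem 1.

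*Confinement.* Initially $r_0\to0$. Since the steps of $\theta_n$ vanish, a first passage of $r_n$ from below $R$ to above $R'$ takes place in $\mathcal W$. By (5.8), one step changes $\log r_n$ by $o(1)$. Also by (5.8), $\log r_n$ can rise by at most $o(1)$ during a stay of $r_n$ in $[R,R']$. So no such passage occurs for large $B$. Hence $r_n\le R'$, and $a(\Theta_t)\le\kappa$. Below the wall, (3.3) follows from Theorem 1.

*Nonpositive pressure.* By (5.7) and the argument of Theorem 1, at almost every wall time $-\dot\Theta_t$ is a convex combination of the vectors $F(\Theta_t,r)$ with $r\in[0,R']$. Since $a(\Theta_\cdot)$ is maximal at $t$, we also have $\nabla a\cdot\dot\Theta_t=0$. If $\nu(\Theta_t,0)\le0$, then $\nu(\Theta_t,r)<0$ for every $r\in(0,R']$. All the weight must therefore be on $r=0$.

*Positive pressure.* Let $\Theta_t$ be a wall point with positive pressure, and put $r_*=r_*(\Theta_t)$. Fix a small $\beta>0$. For $\theta$ near $\Theta_t$,

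$$\nu(\theta,r)\ge c\ \text{ on }[0,r_*-\beta],\qquad\nu(\theta,r)\le-c\ \text{ on }[r_*+\beta,R'].$$

Take a short time interval around $t$ on which the path stays in this neighborhood. Let $t'$ be any wall time in it. Then $\log r_{\lfloor t'/\eta\rfloor}=o(\tau)$.

By (5.8), $\log r_n$ moves toward $\log r_*$ at speed at least $c\tau$ until $r_n\in[r_*-\beta,r_*+\beta]$. This takes time $o(1)$. The confinement argument then keeps $r_n$ in $[r_*-2\beta,r_*+2\beta]$ for the rest of the interval. Take $t'=t$, use (5.7), and let $\beta\downarrow0$. It follows that the right derivative of $\Theta$ at $t$ is $-F(\Theta_t,r_*)$. This proves (3.3).

*Uniqueness.* Until its first visit to the wall, a solution is the gradient flow of $g$. The pressure on arrival is nonnegative, hence positive by hypothesis. A solution cannot leave the wall near a point of positive pressure, because $a$ strictly increases at nearby points below the wall.

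By Lemma 3 and $\partial_r\nu<0$, the function $r_*$ is locally Lipschitz near such points. The motion on the wall therefore solves an equation with a locally Lipschitz right side. This gives uniqueness on $[0,T]$, and hence convergence in probability. Taking $t'<t$ in the positive pressure argument gives (3.4). ∎

**Proof of Theorem 4.** The attack stays on the line $\mathbb Rw$. Write $\delta_k=u_kw/\|w\|^2$ and $\bar u=\epsilon\|w\|$, and let $\widehat j$ be the batch version of $j$. Then

$$u_{k+1}=\mathrm{clip}_{[-\bar u,\bar u]}\big(u_k+\eta_I\|w\|^2\,\widehat j(w,b+u_k)\big).$$

Since $\widehat j$ increases in $b$, the sequence $u_k$ moves monotonically in the direction of $\widehat j(\theta)$. With probability tending to one, its speed before clipping is at least $c(|\widehat j(\theta)|+|u_k|)$.

The population gradient in $\theta$ at the perturbation $uw/\|w\|^2$ is

$$f(\theta,u)=\nabla g(w,b+u)+u\,j(w,b+u)\,(w/\|w\|^2,0).$$

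On the surface $\mathcal S=\{j=0\}$, Taylor expansion gives

$$f(\theta,u)=\nabla g(\theta)+u\nabla j(\theta)+\frac{u^2}{2\|w\|^2}\nabla a(\theta)+O(|u|^3). \tag{5.9}$$

Put $q_B=\rho_B^K$ and $z_B=q_Bj$. For $\theta\in\mathcal S$, define $\gamma_\theta(z)=w^T\Gamma_\theta(zw/a)$. This function is jointly continuous. It is nondecreasing in $z$, and it has limits $\gamma_\theta(\pm\infty)=\pm\bar u$. For $\theta_B\to\theta$, we claim the following limits in probability.

- (A) If $\theta\notin\mathcal S$, then $u_K\to\bar u\operatorname{sgn}j(\theta)$.
- (B) If $a(\theta)>\kappa$, then $|u_K|\to\bar u$.
- (C) If $\theta\in\mathcal S$, $a(\theta)<\kappa$ and $z_B(\theta_B)\to z\in[-\infty,\infty]$, then $u_K\to\gamma_\theta(z)$.

Claim (A) follows from the speed bound and $\tau\to\infty$. Claim (C) with finite $z$ is Lemma 5 with $k=K$.

In the remaining cases, $\theta\in\mathcal S$ and $q_B(B^{-1/2}+|j|)\to\infty$ at $\theta_B$. Apply Lemma 5 at the first $k$ with $\rho^k(B^{-1/2}+|j(\theta_B)|)\ge1$. At $\theta$, the variable $\partial_bL$ is centered and nonzero, so it has positive variance. By the central limit theorem, every limit of $\rho^k\widehat j(\theta_B)$ is almost surely nonzero. Thus $u_k$ is bounded away from zero in probability. Since $(K-k)\eta_I\to\infty$, the speed bound gives $|u_K|\to\bar u$. In (C) the sign is correct because $q_B(\widehat j-j)\to0$ in probability.

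*Part 2.* Choose $p\perp\nabla j(\theta^*)$ with $p\cdot\nabla a(\theta^*)>0$. By (5.9),

$$p\cdot f(\theta^*,\pm\bar u)=\tfrac{\epsilon^2}2\,p\cdot\nabla a(\theta^*)+O(\epsilon^3)>0$$

for small $\epsilon$. This inequality and $a>\kappa$ persist on a small closed ball. By (B) and (5.4), $p\cdot\dot\Theta\le-c$ there. So the path exits in bounded time.

*Part 1.* Let $\psi(\theta,u)=\nabla j(\theta)\cdot f(\theta,u)$. Then $\psi(\theta^*,0)=0$ and $\partial_u\psi(\theta^*,0)=\|\nabla j(\theta^*)\|^2>0$. Choose $\epsilon$, and then $\mathcal O$, so small that on $\overline{\mathcal O}$:

- $0<a<\kappa$;
- $\partial_u\psi\ge c$ for $|u|\le\bar u$;
- $\psi(\theta,\cdot)$ has a zero $u_*(\theta)=O(\|\theta-\theta^*\|)$ with $|u_*|<\bar u/2$.

By (A), $\frac d{dt}|j(\Theta_t)|\le-c\epsilon$ off $\mathcal S$. The path therefore reaches $\mathcal S$ in time $O(\|\theta_0-\theta^*\|/\epsilon)$ and remains on it.

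We next show that its velocity there is $-f(\Theta,u_*(\Theta))$. Fix $t$ with $\Theta_t\in\mathcal S$, and fix $\beta>0$. Choose rationals $z_1<z_2$ with

$$u_*(\Theta_t)<\gamma_{\Theta_t}(z_1)\le\gamma_{\Theta_t}(z_2)<u_*(\Theta_t)+\beta.$$

For each rational pair, fix a smooth convex $\chi$ with $\chi=0$ on $(-\infty,z_1]$ and $\chi'=1$ on $[z_2,\infty)$. Only countably many such functions are needed.

Set $X_B=\chi(z_B)/q_B$. The function $z\chi'(z)-\chi(z)$ is bounded, the first two derivatives of $\log q_B$ are $O(\tau)$, and $q_B\ge e^{c\tau}$. Direct differentiation gives

$$|X_B|\le|j|+o(1),\qquad\nabla X_B=\chi'(z_B)\nabla j+o(1),\qquad\|\nabla^2X_B\|\le Cq_B.$$

Since $a<\kappa$ and $\eta\sqrt B$ is bounded, $\eta\sup q_B\to0$. By (5.4) and (5.5), uniformly over $m<n$ in a bounded time interval,

$$X_B(\theta_n)-X_B(\theta_m)=-\eta\sum_{i=m}^{n-1}\chi'(z_B(\theta_i))\,\nabla j(\theta_i)\cdot F_B(\theta_i)+o_P(1).$$

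Apply this on a short interval starting at $t$. The left side tends to zero because the limit path lies on $\mathcal S$. By (C) and compactness, for large $B$ we have $\nabla j\cdot F_B\ge c>0$ at every step of the interval with $z_B\ge z_1$. Hence the fraction of steps with $z_B\ge z_2$ tends to zero.

The same argument applies on the other side of $u_*$. At all remaining steps, (C) gives $F_B=f(\Theta_t,u_*(\Theta_t))+O(\beta)$ if the interval is short enough. Letting $\beta\downarrow0$ identifies the velocity.

This velocity is tangent to $\mathcal S$. By (5.9), it equals minus the tangential gradient of $g$, up to $O(\|\Theta-\theta^*\|^2)$. Since $\mathrm{Cov}(x)\succ0$, the point $\theta^*$ is a nondegenerate minimum of $g$ on $\mathcal S$. Therefore

$$\tfrac d{dt}\,g(\Theta_t)\le-c\,\big(g(\Theta_t)-g(\theta^*)\big)$$

near $\theta^*$. A path that starts close enough to $\theta^*$ thus stays in $\mathcal O$ and converges to $\theta^*$. ∎
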